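# Spurious Minimizers with Unused Cardinality in Convex Programming with Affine Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a smooth convex function of $n$ variables subject to $Ax-b\in K$ and $\|x\|_0\le s$, where $K\subseteq\mathbb R^m$ is a pointed, closed and convex cone. A local minimizer is called $k$-spurious if it leaves $k$ units of the cardinality bound unused and still fails to solve the problem without that bound. Let $\mu=m$ if $b=0$ and $\mu=m-1$ otherwise. For fixed $K$ and $b$, the largest possible number of objective values at $k$-spurious points is shown to be of order $n^{\mu+1-2k}$ for $1\le k\le\mu/2$. For large $n$, it is one if $\mu/2<k\le\mu$ and zero if $k>\mu$. For strictly convex objectives the same holds for the points themselves. For $k=1$ and $\mu\ge2$ the leading constant is $1/\mu!$, which bounds sharply the number of local minimizers that satisfy the restricted Robinson constraint qualification but have no Fréchet multiplier. We also characterize the sequences that occur as the attained optimal value in dependence on $s$, when $K$ is fixed and the other data are free.

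**Keywords** Cardinality constraint · Cone programming · Local minimizer · Fréchet multiplier · Optimal value function

**Mathematics Subject Classification** 90C26 · 90C25 · 90C46 · 52C35

## 1 Introduction

A bound on the number of nonzero variables is the usual way to ask for a simple regression model, a small portfolio or a sparse signal. It differs from a smooth inequality in that it can matter even where it is inactive. Every feasible descent direction may need more new nonzero entries than the bound allows. A convex problem can therefore have local minimizers that leave part of the bound unused and would not survive its removal. This paper asks how many of them one problem can have.

Without side constraints there are none, since the gradient vanishes at such a point; see Beck and Eldar [1]. Correspondingly, the optimal value of sparse least squares decreases strictly with the bound until it reaches its minimum; see Nikolova [2]. For cardinality-constrained cone programming (CCCP), Pan, Luo and Xiu [3] distinguished Clarke multipliers from Fréchet multipliers. The former exist under their restricted Robinson constraint qualification (RRCQ), and the latter under its strict form, imposed at a multiplier. For convex data and an inactive bound, a Fréchet multiplier certifies optimality for the problem without the bound. Lin, Luo and Zhou [4] recently obtained this conclusion for semidefinite constraints under restricted nondegeneracy. They also gave a local minimizer that satisfies the RRCQ and has no Fréchet multiplier. For generic equality and inequality constrained problems, Lämmel and Shikhman [5] proved that the bound is active at every local minimizer. These results exclude the points in question or exhibit one of them. We know of no result that counts them, or that relates two of them to each other.

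We do both for smooth convex objectives and affine constraints $Ax-b\in K$, with $K\subseteq\mathbb R^m$ pointed. No constraint qualification is assumed. Put $\mu=m$ if $b=0$ and $\mu=m-1$ otherwise. The starting point is that two such minimizers with different values, leaving $k$ and $l$ units unused, always satisfy
$$k+l\le\mu .$$
This inequality and its refinement lead to two sharp results.

First, for fixed $m$ and $1\le k\le\mu/2$, the number of values at such minimizers with $k$ unused units is $O(n^{\mu+1-2k})$, all bounds $s$ being counted together. The order is attained for every $K$ and $b$. Thus each further unused unit lowers the exponent by two. For $k=1$ and $\mu\ge2$, the maximum is $n^{\mu-1}/\mu!+O(n^{\mu-2})$. If $b\in\operatorname{int}K$, the extremal problems satisfy the RRCQ at every feasible point.

Second, suppose that the optimal values are attained and regard them as a sequence in $s$. Its plateaus above the final value have length at most $\mu$, and so does any pair of them in total. When $n$, $A$, $b$ and $f$ are free, there is no other restriction on a nonincreasing, eventually constant sequence (Theorem 5.1).

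Several ingredients are borrowed. The bound $k\le\mu$ for a single point is essentially classical. It rests on Rockafellar's elementary vectors [6], which Tseng and Yun [7] used to show that $m+1$ coordinates suffice for descent under $m$ linear equations. Our count imitates Singleton's bound [8], and the matching construction uses Reed–Solomon codes [9]. The extremal matrices for $k=1$ come from the orchard problem, studied by Green and Tao [10] and in higher dimensions by Lin and Swanepoel [11]. The inverse question for optimal values is modeled on the one answered for GMRES in [12].

Section 2 fixes the model and its relation to the multipliers of [3]. The inequality for pairs is proved in Sect. 3. Sections 4 and 5 treat the number of minimizers and the optimal values, respectively, and Sect. 6 concludes.

## 2 Preliminaries

For an integer $s\ge0$ we consider
$$\min f(x)\quad\text{s.t. } Ax-b\in K,\ \ \|x\|_0\le s. \tag{$P_s$}$$
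Here $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $A$ is an $m\times n$ matrix with columns $a_i$, and $m\ge1$. The cone $K$ is closed, convex and pointed, that is, $K\cap(-K)=\{0\}$. The choice $K=\{0\}$ is allowed. A cone that contains lines is reduced to this case by projecting $A$, $b$ and $K$ onto the orthogonal complement of $K\cap(-K)$.

We write $\Gamma(x)=\operatorname{supp}(x)$ and $\mathbb R^n_J=\operatorname{span}\{e_i:i\in J\}$, and we set
$$\Phi=\{x:Ax-b\in K\},\qquad \Phi_J=\Phi\cap\mathbb R^n_J,\qquad f^*=\inf_\Phi f,\qquad \mu=m-\dim\mathbb Rb .$$
With each point $x$ we associate
$$V(x)=\operatorname{span}\big(\{b\}\cup\{a_i:i\in\Gamma(x)\}\big),\quad r(x)=\dim V(x)-\dim\mathbb Rb,\quad F(x)=\{i:a_i\in V(x)\}.$$

**Definition 2.1** Let $k\ge0$ be an integer. A point $x\in\Phi$ is *$k$-spurious* if $f(x)>f^*$ and $x$ is a local minimizer of $(P_s)$ for $s=\|x\|_0+k$.

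**Lemma 2.1** *A feasible point $x$ of $(P_s)$ is a local minimizer if and only if it minimizes $f$ over $\Phi_J$ for every $J\supseteq\Gamma(x)$ with $|J|\le s$.*

*Proof* The support of any point near $x$ contains $\Gamma(x)$. Hence the feasible set coincides near $x$ with the union of these sets $\Phi_J$. On each of them, local and global minimality agree by convexity. □

In particular, a $k$-spurious point is $k'$-spurious for $0\le k'\le k$.

Following [3], the RRCQ holds at $x\in\Phi$ if $0\in\operatorname{int}\{Ax-b+A\mathbb R^n_{\Gamma(x)}-K\}$. The Fréchet multiplier set $\Lambda^B(x)$ consists of those $\lambda\in N_K(Ax-b)$ for which $\nabla f(x)+A^\top\lambda$ vanishes on $\Gamma(x)$ if $\|x\|_0=s$, and vanishes entirely if $\|x\|_0<s$.

**Proposition 2.1**

(i) *Let $x$ be a local minimizer of $(P_s)$ at which the RRCQ holds. Then $\Lambda^B(x)=\emptyset$ if and only if $\|x\|_0<s$ and $f(x)>f^*$. In that case $x$ is $1$-spurious.*

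(ii) *If $b\in\operatorname{int}K$, the RRCQ holds at every $x\in\Phi$.*

*Proof* (i) The RRCQ is Robinson's constraint qualification for $\Phi_{\Gamma(x)}$ within $\mathbb R^n_{\Gamma(x)}$, and it implies the one for $\Phi$. Under that qualification a local minimizer has a Lagrange multiplier [13, Theorem 3.9]. This gives $\Lambda^B(x)\neq\emptyset$ if $\|x\|_0=s$. If $\|x\|_0<s$, then $\Lambda^B(x)$ is the multiplier set of the convex problem $\min_\Phi f$. It is therefore nonempty exactly when $f(x)=f^*$.

(ii) The set $Ax-b+A\mathbb R^n_{\Gamma(x)}$ contains $2Ax-b=2(Ax-b)+b\in\operatorname{int}K$. □

Our examples are built with equality constraints. The next lemma, whose first part is an exact penalty argument, carries them over to any cone. Since $K$ is closed and pointed, we can fix $\eta\in\mathbb R^m$ and $c_0>0$ with $\langle\eta,z\rangle\ge c_0\|z\|$ for all $z\in K$.

**Lemma 2.2**

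(i) *Let $f_\rho(x)=f(x)+\rho\langle\eta,Ax-b\rangle$. For all large $\rho$ and all $J$, every minimizer of $f$ over $\{x\in\mathbb R^n_J:Ax=b\}$ minimizes $f_\rho$ over $\Phi_J$.*

(ii) *Let $b\ne0$. There is an invertible matrix $T$ such that, after $(A,b)$ is replaced by $(TA,Tb)$, we have $\Phi_J=\emptyset$ whenever $b\notin A\mathbb R^n_J$. If $\operatorname{int}K\neq\emptyset$, we can also arrange $Tb\in\operatorname{int}K$.*

*Proof* (i) Suppose that the minimum for $J$ is attained, with value $v_J$. As the constraints are affine, there is $\lambda_J$ with $f(x)\ge v_J+\langle\lambda_J,Ax-b\rangle$ for all $x\in\mathbb R^n_J$. If $\rho c_0\ge\|\lambda_J\|$, then $f_\rho\ge v_J$ on $\Phi_J$. There are finitely many $J$.

(ii) The case $K=\{0\}$ is trivial. Otherwise, after a first invertible transformation, we may assume that $b\in K$ and $\langle\eta,b\rangle=1$, with $b\in\operatorname{int}K$ if the interior is nonempty. Put $\Pi z=z-\langle\eta,z\rangle b$. For $\theta>0$, define $T$ by $T^{-1}z=\langle\eta,z\rangle b+\theta\Pi z$, so that $Tb=b$. If $x\in\mathbb R^n_J$ and $T(Ax-b)=z\in K$, then $Ax=(1+\langle\eta,z\rangle)b+\theta\Pi z$. Consequently
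$$\operatorname{dist}(b,A\mathbb R^n_J)\le\frac{\theta\|\Pi z\|}{1+\langle\eta,z\rangle}\le\frac{\theta\|\Pi\|}{c_0}.$$
For small $\theta$, this is impossible for each of the finitely many $J$ with $b\notin A\mathbb R^n_J$. □

By Lemmas 2.1 and 2.2(i), the $k$-spurious points for $f$ and $Ax=b$ remain $k$-spurious for $f_\rho$ and $Ax-b\in K$, with the same values. Moreover, an invertible row transformation turns any nonzero right-hand side into any other. To construct $k$-spurious points for a prescribed pair $(K,b)$, it is thus enough to use $m$ equations, homogeneous if $b=0$ and inhomogeneous if $b\ne0$.

## 3 An Inequality for Pairs of Spurious Minimizers

The following lemma says that a point better than a $k$-spurious one must use columns that supply $k$ new dimensions.

**Lemma 3.1** *Let $x$ be $k$-spurious, and let $y\in\Phi$ satisfy $\nabla f(x)^\top(y-x)<0$. Then*

(i) $\dim(V(x)+V(y))\ge\dim V(x)+k$;

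(ii) *if $k\ge1$, then $|\Gamma(y)\setminus F(x)|\ge k+1$.*

*Proof* Put $g=\nabla f(x)$ and $z=Ax-b\in K$. If $Ad=z'+\beta z$ with $z'\in K$ and $\beta\in\mathbb R$, then $A(x+\epsilon d)-b=(1+\epsilon\beta)z+\epsilon z'\in K$ for small $\epsilon>0$. Lemma 2.1 therefore gives
$$Ad\in K+\mathbb Rz,\quad|\Gamma(d)\setminus\Gamma(x)|\le k\quad\Longrightarrow\quad g^\top d\ge0. \tag{1}$$
Let $\hat A$ be the matrix with columns $\hat a_i=(a_i,g_i)\in\mathbb R^{m+1}$. Let $Z$ be the span of $(z,0)$ and the $\hat a_i$ with $i\in\Gamma(x)$. Deleting the last coordinate maps $Z$ onto $V(x)$. It induces a map $\mathbb R^{m+1}/Z\to\mathbb R^m/V(x)$ whose kernel has dimension at most one.

(i) Modulo $Z$, the vector $\hat A(y-x)$ equals the sum of the $y_i\hat a_i$ over $i\in\Gamma(y)\setminus\Gamma(x)$. By Carathéodory's theorem for cones, it also equals $\sum_{i\in I}u_iy_i\hat a_i$ modulo $Z$, where $I\subseteq\Gamma(y)\setminus\Gamma(x)$, all $u_i>0$, and the $\hat a_i$, $i\in I$, are linearly independent modulo $Z$. Hence there are $\beta\in\mathbb R$ and $d\in\mathbb R^n_{\Gamma(x)\cup I}$, with $d_i=u_iy_i$ for $i\in I$, such that $\hat Ad=\hat A(y-x)+\beta(z,0)$. This means that
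$$g^\top d=g^\top(y-x)<0,\qquad Ad=(Ay-b)+(\beta-1)z\in K+\mathbb Rz .$$
By (1), $|I|\ge k+1$. Thus the vectors $a_i\in V(y)$, $i\in I$, span at least $k$ dimensions modulo $V(x)$.

(ii) Let $i\in F(x)\setminus\Gamma(x)$. There is $d\in\mathbb R^n_{\Gamma(x)\cup\{i\}}$ with $d_i=1$ and $Ad\in\mathbb Rz$. Applying (1) to $\pm d$ gives $g^\top d=0$, and so $\hat a_i\in Z$. Hence the set $I$ above is disjoint from $F(x)$. □

We call $y\in\Phi$ *better* than $x$ if $f(y)<f(x)$, or if $f$ is strictly convex, $y\ne x$ and $f(y)\le f(x)$. In either case $\nabla f(x)^\top(y-x)<0$.

**Theorem 3.1** (Inequality for pairs) *Let $x$ be $k$-spurious.*

(i) *We have $k\le\mu-r(x)$.*

(ii) *If $y\in\Phi$ is better than $x$, then*
$$\dim(V(x)\cap V(y))\le\dim V(y)-k\quad\text{and}\quad k\le r(y). \tag{2}$$

(iii) *If, in addition, $y$ is $l$-spurious, then $k+l\le\mu$.*

*Proof* A better point exists because $f(x)>f^*$. Lemma 3.1(i) then gives $\dim V(x)+k\le m$, which is (i). The first inequality in (2) is Lemma 3.1(i) rewritten by the dimension formula. The second follows from it because $b\in V(x)\cap V(y)$. Finally, (i) applied to $y$ gives $l\le\mu-r(y)$, and adding $k\le r(y)$ proves (iii). □

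The rank $r(y)$ must be large for $y$ to improve on a spurious point, and small for $y$ to be spurious itself. This conflict depends on the constraint Jacobian being the same at both points. It disappears for nonlinear convex constraints, even under the RRCQ.

*Example 3.1* Let $m\ge2$, and let $c\in\mathbb R^p$ have entries $c_i=2^{i/2}$. In the $n=mp+1$ variables $x^1,\dots,x^m\in\mathbb R^p$ and $\xi\in\mathbb R$, minimize $\xi$ subject to
$$\xi-\|x^j-c\|^2\ge0,\qquad j=1,\dots,m.$$
For $S\subsetneq\{1,\dots,p\}$, let each $x^j$ equal $c$ on $S$ and zero elsewhere, and put $\xi=\sum_{i\notin S}2^i>0$. Adding $m-1$ indices to the support leaves some block supported in $S$, so $\xi$ cannot decrease. This gives $2^p-1$ distinct non-optimal values at local minimizers with $m-1$ unused units. The RRCQ of [3] holds at each of these points, since $\xi$ is in the support and the derivative of the constraint map in $\xi$ is an interior point of $\mathbb R^m_+$. Eliminating $\xi$ shows that the differentiability of $f$ cannot be dropped either.

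## 4 The Number of Spurious Minimizers

For fixed $K$ and $b$, let $N_k(n)$ be the supremum, over all $A$ and $f$ in $n$ variables, of the number of values that $f$ takes at $k$-spurious points. The points counted may belong to different problems $(P_s)$. No bound polynomial in $n$ holds for $k=0$, already for $A=0$, $b=0$ and $f(x)=\|x-c\|^2$. One unused unit changes this.

**Theorem 4.1** (Upper bounds) *Let $k\ge1$ and $t=\mu+1-2k$. Then*
$$N_k(n)\le\sum_{j=0}^{\max\{t,0\}}\binom nj, \tag{3}$$
*and for $\mu\ge2$,*
$$N_1(n)\le\frac1\mu\binom n{\mu-1}+\sum_{j=0}^{\mu-2}\binom nj. \tag{4}$$
*If $f$ is strictly convex, the same bounds hold for the number of $k$-spurious points.*

*Proof* Take $k$-spurious points $x^1,\dots,x^N$ such that $x^j$ is better than $x^i$ whenever $i<j$. All assertions reduce to bounding $N$. Write $r_j=r(x^j)$ and $F_j=F(x^j)$. The rank of an index set will mean the rank of the corresponding columns modulo $\mathbb Rb$, and likewise for independence and bases. Thus $F_j$ has rank $r_j$, and it contains every index that depends on it.

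Call $I\subseteq F_j$ a *label* of $j$ if $I\not\subseteq F_i$ for all $i<j$. Different points cannot share a label. The empty set is a label of $1$.

For $j\ge2$, Theorem 3.1 gives $k\le r_j\le\mu-k$. This is impossible if $t\le0$. Otherwise, choose an independent set $I_j\subseteq F_j$ of size $r_j-k+1\le t$. An inclusion $I_j\subseteq F_i$ with $i<j$ would give $\dim(V(x^i)\cap V(x^j))\ge\dim V(x^j)-k+1$, contrary to (2). So $I_j$ is a label of $j$, and (3) follows.

Now let $k=1$ and $j\ge2$. By the preceding paragraph, every basis of $F_j$ is a label of $j$. There are three cases.

- If $r_j\le\mu-2$, then $j$ has a label of size at most $\mu-2$.
- Suppose that $r_j=\mu-1$ and that $F_j\setminus\{h\}$ has rank $\mu-2$ for some $h$. A basis of $F_j\setminus\{h\}$ is then a label of size $\mu-2$. Indeed, if it were contained in $F_i$ with $i<j$, we would have $F_j\setminus F_i\subseteq\{h\}$, contrary to Lemma 3.1(ii).
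- In the remaining case, fix a basis $I$ of $F_j$. For each $h\in I$, the set $I\setminus\{h\}$ extends to a basis that avoids $h$. Together with $I$, this gives $\mu$ different labels of size $\mu-1$.

Counting the labels proves (4). □

The exponent in (3) cannot be lowered, even when the cardinality bound is prescribed.

**Theorem 4.2** (Sharpness of the exponent) *Let $K$ and $b$ be given, and let $1\le k\le\mu/2$. Put $t=\mu+1-2k$ and $q=t+k$. Suppose that $s\ge\mu+1$ and $H:=\lfloor(n-s)/q^{t+1}\rfloor\ge1$. Then there are $A$ and $f$ for which $(P_s)$ has at least $H^t-1$ local minimizers of cardinality $s-k$ that are $k$-spurious and have distinct values. The function $f$ can be chosen convex quadratic. It can also be chosen infinitely differentiable with an everywhere positive definite Hessian.*

*Proof* By the observation after Lemma 2.2, it suffices to work with equations. Name $Hq^{t+1}$ of the variables $x_{ih}$, where $1\le i\le q$ and $0\le h<Hq^t$. Among the others, choose a set $D$ of $s-\mu-1$ indices. Define
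$$\sigma_i(x)=\sum_hx_{ih},\qquad\omega_i(x)=\sum_hh\,x_{ih},\qquad \mathcal C=\{(p(1),\dots,p(q)):\deg p<t\}\subseteq\mathbb R^q,$$
where $p$ runs over real polynomials. The subspace $\mathcal C$ has codimension $k$, and an element of $\mathcal C$ with $t$ zero entries is zero. Impose the $q-1+k=\mu$ homogeneous equations
$$\sigma_1(x)=\dots=\sigma_q(x),\qquad\omega(x)\in\mathcal C.$$
If $b\ne0$, add the equation $\sigma_1(x)=1$. Choose $\gamma_1,\dots,\gamma_q\ge1$ linearly independent over $\mathbb Q$, and put
$$Q(c)=\sum_i\gamma_ic_i^2,\qquad f_0(x)=(\sigma_1(x)-1)^2+Q(\omega(x)).$$

Let $\mathcal C_0\subseteq\mathcal C$ come from the $H^t$ polynomials with coefficients in $\{0,\dots,H-1\}$. The entries of each $c\in\mathcal C_0$ are integers in $[0,Hq^t)$, and $Q$ is injective on $\mathcal C_0$. Let $\alpha_c=1/(1+Q(c))$ if $b=0$, and $\alpha_c=1$ otherwise. The point
$$x^c=\alpha_c\sum_{i=1}^qe_{(i,c_i)}+\sum_{j\in D}e_j$$
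satisfies the equations and has $q+|D|=s-k$ nonzero entries. Its value is $Q(c)/(1+Q(c))$ if $b=0$, and $Q(c)$ otherwise. These values are distinct.

Let $x$ satisfy the equations, with $|\Gamma(x)\setminus\Gamma(x^c)|\le k$. For at least $q-k=t$ indices $i$, the only possible nonzero entry $x_{ih}$ is the one with $h=c_i$. For these $i$ we have $\omega_i(x)=\sigma_1(x)c_i$. Since $\omega(x)-\sigma_1(x)c\in\mathcal C$, it follows that $\omega(x)=\sigma_1(x)c$. Hence
$$f_0(x)=(\sigma_1(x)-1)^2+\sigma_1(x)^2Q(c)\ge f_0(x^c).$$
By Lemma 2.1, each $x^c$ is a local minimizer. All but the one of least value are $k$-spurious.

It remains to make the objective strictly convex. Put $Mx=(\sigma_1(x),\omega(x))$. The points $Mx^c$ are distinct, so there is a smooth map $\chi:\mathbb R^{q+1}\to\mathbb R^n$ with compact support such that $\chi(Mx^c)=x^c$ for all $c\in\mathcal C_0$. Define
$$f(x)=f_0(x)+\epsilon\,\psi(x-\chi(Mx)),\qquad\psi(u)=\sqrt{1+\|u\|^2}-1 .$$
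Let $C$ bound the norm of the second derivative of $\chi$. Put $u=x-\chi(Mx)$ and $d'=d-\mathrm D\chi(Mx)Md$. As $\|\nabla\psi\|\le1$, the chain rule gives
$$d^\top\nabla^2f(x)d\ge(2-\epsilon C)\|Md\|^2+\epsilon\,d'^\top\nabla^2\psi(u)d' .$$
Choose $\epsilon>0$ with $\epsilon C<2$. The right-hand side is positive for $d\ne0$, because $\nabla^2\psi$ is positive definite and $d'=d$ when $Md=0$. Finally, $f\ge f_0$ with equality at every $x^c$. So these points keep their values and remain local minimizers. □

For $k=1$ the leading constant in (4) is attained as well. The columns used below lie on a rational curve, as in the orchard configurations of [10, 11]. We verify the needed properties directly.

**Theorem 4.3** (Sharpness of the constant) *Let $K$ and $b$ be given, with $\mu\ge2$ and $n\ge\mu+2$. There are $A$ and a strongly convex quadratic $f$ for which $(P_{\mu+1})$ has at least $\frac1n\binom n\mu-1$ local minimizers of cardinality $\mu$ that are $1$-spurious and have distinct values.*

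*Proof* Again we work with equations. Choose an integer $j_0$ such that the family $\mathcal I$ of $\mu$-subsets of $\{1,\dots,n\}$ with sum congruent to $j_0$ modulo $n$ has at least $\frac1n\binom n\mu$ members. Put $\theta_j=\pi j/n$. Let $U$ be the space of real homogeneous polynomials $P(X,Y)$ of degree $\mu$ for which $e^{\mathrm i\pi j_0/n}P(\mathrm i,1)$ is real. Then $\dim U=\mu$. Let $B$ be the $\mu\times n$ matrix whose $j$-th column is the functional $P\mapsto P(\cos\theta_j,\sin\theta_j)$ on $U$, written in some basis. For an index set $I$, put
$$P_I(X,Y)=\prod_{j\in I}(X\sin\theta_j-Y\cos\theta_j),\qquad\text{so that}\quad P_I(\mathrm i,1)=(-1)^{|I|}e^{-\mathrm i\sum_{j\in I}\theta_j}.$$

Suppose that $|I|=\mu-1$. The forms of degree $\mu$ vanishing at the points indexed by $I$ are the products of $P_I$ with linear forms. Evaluation at $(\mathrm i,1)$ maps this real plane bijectively onto $\mathbb C$, so the plane meets $U$ in a line. Hence any $\mu-1$ columns of $B$ are linearly independent.

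Suppose that $I\in\mathcal I$. Then $P_I\in U$, and $P_I$ is annihilated by the columns indexed by $I$ and by no other column. It follows that $\ker B\cap\mathbb R^n_I$ is spanned by a unit vector $z^I$ with support exactly $I$. It also follows that
$$\ker B\cap\mathbb R^n_{I\cup\{j\}}=\mathbb Rz^I\quad\text{for every }j. \tag{5}$$

Let $f(x)=\|x-c\|^2$. If $b=0$, impose $Bx=0$ and put $x^I=(c^\top z^I)z^I$. If $b\ne0$, choose $g$ with $g^\top z^I\ne0$ for all $I\in\mathcal I$, impose $Bx=0$ and $g^\top x=1$, and put $x^I=z^I/g^\top z^I$. For $c$ outside finitely many hyperplanes, the points $x^I$ are nonzero and have distinct values. By (5) and Lemma 2.1, each is a local minimizer for $s=\mu+1$. All but the one of least value are $1$-spurious. □

**Corollary 4.1** *Let $K$ and $b$ be fixed, and let $n\to\infty$. Then*
$$N_k(n)=\begin{cases}\Theta(n^{\mu+1-2k}),&1\le k\le\mu/2,\\ 1,&\mu/2<k\le\mu,\\ 0,&k>\mu,\end{cases}\qquad\qquad N_1(n)=\frac{n^{\mu-1}}{\mu!}+O(n^{\mu-2})\ \ \text{ if }\mu\ge2 .$$
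*The same formulas give the largest number of $k$-spurious points for strictly convex objectives.*

*Proof* In view of Theorems 3.1(i) and 4.1–4.3, only one $\mu$-spurious point remains to be exhibited. For $n\ge\mu+2$, impose $x_1=\dots=x_{\mu+1}$, and also $x_{\mu+2}=1$ if $b\neq0$. Take $f(x)=\|x-e_1-\dots-e_{\mu+1}\|^2$. The point $0$, respectively $e_{\mu+2}$, is $\mu$-spurious. □

Combining this with Proposition 2.1 measures the gap between the two multiplier rules of [3].

**Corollary 4.2** *Let $f$ be strictly convex and $\mu\ge2$. At most $n^{\mu-1}/\mu!+O(n^{\mu-2})$ local minimizers of $(P_s)$ satisfy the RRCQ and have no Fréchet multiplier, uniformly in $s$. If $b\in\operatorname{int}K$, this is attained, up to the error term, by problems that satisfy the RRCQ at every feasible point.*

## 5 The Optimal Value as a Function of the Cardinality Bound

Let $v(s)$ be the optimal value of $(P_s)$, with $v(s)=+\infty$ if the problem is infeasible. Consider a nonincreasing sequence $w:\{0,1,2,\dots\}\to\mathbb R\cup\{+\infty\}$ that is eventually equal to a real number. A *plateau* of $w$ is a maximal interval of integers on which $w$ takes one value, larger than its final value. The *length* of $\{s,\dots,s+\ell\}$ is $\ell$, which may be zero. An initial interval on which $w=+\infty$ counts as a plateau.

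**Theorem 5.1** (Characterization of optimal values) *Let $K\subseteq\mathbb R^m$ and $w$ be given as above. Put $\mu_w=m$ if $w(0)<+\infty$, and $\mu_w=m-1$ otherwise. The following are equivalent.*

(i) *There are $n$, $A$, $b$ and $f$ such that $v=w$ and every feasible problem $(P_s)$ has a solution.*

(ii) *The same holds with a strongly convex quadratic $f$.*

(iii) *Each plateau of $w$ has length at most $\mu_w$, and the lengths of any two plateaus add up to at most $\mu_w$.*

*If $\operatorname{int}K\ne\emptyset$ and $w(0)=+\infty$, the problem in* (ii) *can be chosen to satisfy the RRCQ at every feasible point.*

*Proof* Clearly (ii) implies (i).

(i) ⇒ (iii). If $w(0)=+\infty$, then $b\neq0$. So $\mu\le\mu_w$ in all cases. Let $\{s,\dots,s+\ell\}$ be a plateau with finite value. A solution of $(P_s)$ also solves $(P_{s+\ell})$, and hence is $\ell$-spurious. Theorem 3.1 now gives (iii) for the plateaus with finite values.

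Suppose that $v=+\infty$ on $\{0,\dots,\ell\}$. For any $y\in\Phi$, the vector $Ay$ is a combination of at most $\dim V(y)=r(y)+1$ columns. This yields a point of $\Phi$ with at most $r(y)+1$ nonzero entries, so $\ell\le r(y)\le\mu$. If $y$ is $l$-spurious, Theorem 3.1(i) gives $\ell+l\le\mu$.

(iii) ⇒ (ii). A constant sequence is realized by $n=1$, $A=0$, $b=0$ and $f(x)=x^2+w(0)$. Otherwise, let $w_1>\dots>w_N$ be the values of $w$, first taken at $0=s_1<\dots<s_N$. The plateau lengths are $\ell_j=s_{j+1}-s_j-1$ for $j<N$. If $w_1=+\infty$, replace it by $w_2+1$ until Step 3, keeping $\mu_w$ unchanged. Put $r_1=0$ and $r_j=\max_{i<j}\ell_i$ for $j\ge2$. Then $r_j<s_j$ for $j\ge2$, and (iii) gives
$$r_j+\ell_j\le\mu_w\qquad(j<N). \tag{6}$$
Partition the variables into blocks $\Gamma_1=\emptyset,\Gamma_2,\dots,\Gamma_N$ with $|\Gamma_j|=s_j$. Let $x^j$ be the indicator vector of $\Gamma_j$.

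*Step 1: the constraints.* For $j\ge2$, let $C_j$ be the $r_j\times s_j$ matrix with entries
$$(-1)^h\binom{s_j-1}hh^p,\qquad0\le p<r_j,\quad0\le h<s_j,$$
where $0^0=1$. Any $r_j$ of its columns form a scaled Vandermonde matrix and are independent. Its row sums vanish, because a difference of order $s_j-1$ annihilates polynomials of lower degree.

Put $B=[T_2C_2,\dots,T_NC_N]$, with matrices $T_j$ of size $\mu_w\times r_j$. Call a selection of columns of $B$ *admissible* if it takes at most $r_j$ columns from each block $\Gamma_j$ and at most $\mu_w$ in total. For a given admissible selection, the $T_j$ can map the selected columns of the $C_j$ to distinct unit vectors. Thus some maximal minor of the selection is a nonzero polynomial in the entries of the $T_j$. There are finitely many selections, so we can fix the $T_j$ to make all admissible selections independent.

We have $Bx^j=0$ for all $j$. We claim that, for $j<N$,
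$$Bx=0,\quad|\Gamma(x)\setminus\Gamma_j|\le\ell_j\quad\Longrightarrow\quad x\text{ vanishes on }\Gamma_{j+1}\cup\dots\cup\Gamma_N. \tag{7}$$
To see this, let $S_i=\Gamma(x)\cap\Gamma_i$ and select $\min\{r_i,|S_i|\}$ columns from each $S_i$. They span all the columns indexed by $S_i$, and the selection is admissible by (6). For $h>j$ we have $|S_h|\le\ell_j\le r_h$, so all of $S_h$ is selected. Express $Bx=0$ in the selected columns, block by block. The entries of $x$ on $S_h$ appear as coefficients, and independence forces $S_h=\emptyset$.

*Step 2: the objective.* For $j\ge2$, let $\bar x_j$ be the mean of the entries of $x$ on $\Gamma_j$. Put $\tau_i(x)=\sum_{h>i}\bar x_h$ and
$$f(x)=w_N+\sum_{i=1}^{N-1}(w_i-w_{i+1})(1-\tau_i(x))^2+R\sum_{h=2}^N\sum_{p\in\Gamma_h}(x_p-\bar x_h)^2,$$
where $R>0$. The quadratic part vanishes only at $x=0$, so $f$ is strongly convex. Also $f\ge w_N$ and $f(x^j)=w_j$. We show that, for large $R$ and all $j<N$,
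$$Bx=0,\quad\|x\|_0<s_{j+1}\quad\Longrightarrow\quad f(x)\ge w_j. \tag{8}$$

If $\Gamma_j\subseteq\Gamma(x)$, then (7) applies. It gives $\tau_i(x)=0$ for $i\ge j$, and so $f(x)\ge w_j$.

Otherwise $j\ge2$, and $x$ has a zero entry in every block $\Gamma_h$ with $h\ge j$. For $h>j$ this is because $|\Gamma_h|>\|x\|_0$. Hence $f(x)\ge w_N+R\sum_{h\ge j}\bar x_h^2$. Suppose that $f(x)<w_j$. Then
$$|\tau_i(x)|\le\delta:=N\sqrt{(w_1-w_N)/R}\qquad(i\ge j-1).$$
For $\delta<1$ it follows that $f(x)\ge w_N+(1-\delta)^2(w_{j-1}-w_N)$. This exceeds $w_j$ when $R$ is large, a contradiction.

*Step 3: the optimal values.* If $w(0)<+\infty$, impose the $m$ equations $Bx=0$. The points $x^j$, the bound $f\ge w_N$ and (8) show that the optimal values form the sequence $w$.

If $w(0)=+\infty$, add $\tau_1(x)=1$ as the $m$-th equation. The points $x^2,\dots,x^N$ remain feasible, so the values for $s\ge s_2$ are unchanged. For $s<s_2$, statement (7) with $j=1$ shows that $Bx=0$ and $\|x\|_0\le s$ force $x=0$. The problem is then infeasible, as required.

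Finally we pass from equations to the cone $K$. If $w(0)=+\infty$, first apply Lemma 2.2(ii). In both cases, $\Phi_J$ is now nonempty exactly when the equations have a solution in $\mathbb R^n_J$. Lemma 2.2(i) then provides a strongly convex quadratic objective with the same minimum for every $J$. This proves (ii). The last assertion follows from Lemma 2.2(ii) and Proposition 2.1(ii). □

For instance, with $m=10$ and $w(0)<+\infty$, any number of plateaus of length $5$ can occur in one problem. Plateaus of lengths $5$ and $6$ never occur together, however far apart they lie.

Sign constraints need not be counted in $m$. Suppose that the definition of $\Phi$ also requires $x_i\ge0$ for some indices $i$. Then (1) holds for directions that are nonnegative at those of these indices that lie outside $\Gamma(x)$. The direction in the proof of Lemma 3.1(i) is of this kind, since $d_i=u_iy_i$. Hence Theorem 3.1 and the bound (3) are unchanged. So is the implication (i) ⇒ (iii), where the columns representing $Ay$ are now chosen by Carathéodory's theorem for cones.

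*Example 5.1* Consider a feasible long-only portfolio problem
$$\min x^\top\Sigma x\quad\text{s.t. }\sum_ix_i=1,\ \ p^\top x\ge p_0,\ \ x\ge0,\ \ \|x\|_0\le s,$$
with $\Sigma$ positive semidefinite. Here $m=2$ and $\mu=1$. Therefore, for any data, there is at most one $s$ with $v(s+1)=v(s)>f^*$. Until the final value is reached, permitting one more asset lowers the risk strictly, with at most one exception.

## 6 Conclusions

For smooth convex objectives and affine cone constraints, the local minimizers that are held in place by an inactive cardinality bound restrict one another. We used this to find the order of growth of their largest possible number, the leading constant for one unused unit, and all possible sequences of attained optimal values. Example 3.1 shows that the polynomial bounds fail for nonlinear convex constraints and for nonsmooth objectives.

Three questions remain open. We have not determined the leading constant of $N_k(n)$ for $2\le k\le\mu/2$. In that range we also do not know whether the order is always attained by strongly convex quadratics, since the quadratic in Theorem 4.2 is only semidefinite. Finally, Theorem 5.1 leaves $n$ free, and prescribing it will impose further conditions on the plateaus.
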